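# Acceleration and Cutting Planes Add Up: The Oracle Complexity of Three-Operator Splitting with Two Nonsmooth Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)+g(x)+h(Kx)$, where $f$ is smooth, $f+g$ is strongly convex, and $g$ and $h$ are accessed through proximal operators. The linear rates of the accelerated splitting methods of Sadiev, Condat and Richtárik (2026) require $g$ or $h$ to be smooth. We determine the deterministic oracle complexity when neither is. If $K$ has $m$ rows and $\kappa$ is the condition number, then $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ gradient calls and $\mathcal O((m+\sqrt\kappa)\log\frac1\varepsilon)$ calls to the other oracles suffice. No rank condition, polyhedrality or error bound is needed. For small $\varepsilon$, both the gradient count and the total count are optimal. Earlier methods that exploit an $m$-dimensional dual variable pay $m\sqrt\kappa$ or, most recently, $\sqrt{m\kappa}$. Our proof uses one Lyapunov function, a log-partition function over the dual space, that measures the progress of both momentum and cuts.

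## 1 Introduction

Proximal splitting methods solve
$$\min_x\ F(x):=f(x)+g(x)+h(Kx)\tag{1}$$
through separate calls to $\nabla f$, the proximal operators of $g$ and $h^*$, and $K$ and $K^*$. Sadiev, Condat and Richtárik (2026) accelerate them by dualizing $f$, with the aim of treating (1) without structural restrictions. Their methods ACV and APDTR converge linearly when $h$ is smooth. They also do so when $g$ is smooth and either $K$ is surjective or $h$ encodes an equality constraint.

In each of these cases, only one term is nonsmooth. Three-operator splitting is most needed when two are, as with a nuclear-norm penalty or a semidefinite constraint combined with $m$ linear constraints. We show that in this case no linear rate independent of $m$ exists. The question is therefore how $m$ and the condition number $\kappa$ combine.

The usual approach runs a cutting-plane method on the dual problem and an accelerated method for each cut, so the two costs multiply. It is not obvious how to share work between the two methods. A cutting-plane method selects the weights of its primal points only after it has located the dual solution. An accelerated method must commit to those weights as it goes, because they determine where gradients are evaluated. We show that the two requirements can be reconciled, and that the costs then add.

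## 2 Related Work

**Accelerated Primal–Dual Methods.** The algorithms of Chambolle and Pock (2011), Condat (2013) and Vũ (2013) underlie the accelerated methods of Driggs et al. (2024), Condat et al. (2026) and Sadiev et al. (2026). We take from the last of these the averaged gradient point $z$, the primal stepsize of order $1/\sqrt{L\mu}$, and the use of a Bregman divergence to pay for changes of the gradient.

**Low-Dimensional Dual Variables.** Gladin et al. (2021) and Xu (2022) nest accelerated methods and cutting planes. With an optimal cutting-plane method, nesting costs $m\sqrt\kappa$ times logarithmic factors. The closest work is that of Fomin and Gasnikov (2026), who avoid accurate inner solves and obtain a bound of order $\sqrt{m\kappa}\log\frac1\varepsilon$. Their saddle-point model permits nonbilinear coupling, which we do not treat.

**Cutting Planes and Bundles.** We build on the center-of-gravity method (Levin, 1965; Newman, 1965), Grünbaum's inequality (1960), and the use of Gibbs distributions in convex optimization (Kalai and Vempala, 2006). Our outer loop follows level methods (Lemaréchal et al., 1995; Lan, 2015). Our lower bound combines a resisting oracle of Nemirovski and Yudin (1983) with hidden orthogonal directions, which Woodworth and Srebro (2016) used against proximal oracles.

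### 2.1 Contributions

- **An Additive Upper Bound.** We give a splitting method with complexity $\mathcal O((m+\sqrt\kappa)\log\frac1\varepsilon)$ for arbitrary convex $g$ and $h$. Its gradient count is independent of $m$ (Theorem 2).
- **A Matching Lower Bound.** The term $m\log\frac1\varepsilon$ is necessary even with exact proximal operators, arbitrary stepsizes and $KK^*=I$ (Theorem 3).
- **Operators That Are Not Surjective.** When $g$ is smooth and $K$ is known, surjectivity can be dropped at an additive cost of $\dim\ker K^*$ (Corollary 1).

| Method | Setting | Factor in front of $\log\frac1\varepsilon$ |
|---|---|---|
| ACV, APDTR | $g$ and $h$ nonsmooth | no linear rate given |
| Nested cutting planes | $m$ dual variables | $m\sqrt\kappa$ times logarithms |
| Fomin and Gasnikov | $m\le\kappa$ dual variables, general coupling | $\sqrt{m\kappa}$ |
| **Theorem 2** | problem (1) | $m+\sqrt\kappa$ |
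| **Theorem 3** (lower bound) | problem (1) | $m+\sqrt\kappa$ |

These results count oracle calls. Like the center-of-gravity method, our algorithm computes integrals in dimension $m$, and we do not bound that arithmetic.

## 3 Problem Setup

We write $\mathrm{prox}_\phi(a)=\arg\min_x\{\phi(x)+\frac12\|x-a\|^2\}$ and $D_f(x;z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$.

**Assumption 1.** The functions $g$ on $\mathbb R^{d_x}$ and $h$ on $\mathbb R^m$ are proper, closed and convex, and $K\ne0$ is linear. The function $f$ is convex and $L$-smooth, and $f+g$ is $\mu$-strongly convex, with $\kappa=L/\mu\ge1$. There is a pair $(x^\star,y^\star)$ such that
$$-\nabla f(x^\star)-K^*y^\star\in\partial g(x^\star),\qquad y^\star\in\partial h(Kx^\star).$$

A gradient call returns $f(z)$ and $\nabla f(z)$. A proximal call to $g$ or $h^*$ may use any stepsize, and returns the proximal point and the function value there.

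Let $F^\star=F(x^\star)$, and fix $D>0$ with $D\ge2\|y^\star\|$. Since $h$ may be infinite, we measure accuracy by
$$\mathcal P(x,p)=f(x)+g(x)+h(p)+D\|Kx-p\|.$$
Adding the subgradient inequalities for $f+g$ and $h$ gives
$$f(x)+g(x)+h(p)+\langle Kx-p,y^\star\rangle\ge F^\star+\tfrac\mu2\|x-x^\star\|^2.\tag{2}$$
Consequently,
$$\mathcal P(x,p)-F^\star\ge\tfrac\mu2\|x-x^\star\|^2+\tfrac D2\|Kx-p\|.\tag{3}$$
If $h$ is $D$-Lipschitz, then also $\mathcal P(x,p)\ge F(x)$.

The algorithm receives $L,\mu,\|K\|,D$, a pair $(x^0,p^0)$ with the values $g(x^0),h(p^0)$, and a number
$$M\ge\max\big\{\mathcal P(x^0,p^0)-F^\star,\ \|K\|^2D^2/\mu\big\}.$$

## 4 Accelerated Center-of-Gravity Splitting

A *column* is a triple $w=(x,p,\gamma)$ with $\gamma\ge g(x)+h(p)$. It defines the affine function $\ell_w(y)=\gamma+\langle Kx-p,y\rangle$. Let $\mathcal C$ be the convex hull of the columns found so far. Every element of $\mathcal C$ is again a column.

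Let $f^{\rm up}\ge f$ be the largest convex function below all the quadratics $f(z)+\langle\nabla f(z),\cdot-z\rangle+\frac L2\|\cdot-z\|^2$ at queried points $z$. Define
$$U(y)=\min_{w\in\mathcal C}\{f^{\rm up}(x)+\ell_w(y)\},\qquad B=\{y:\|y\|\le D\}.$$
The function $U$ is concave and can only decrease as calls are made. By the minimax theorem,
$$F_{\rm up}:=\max_BU=\min_{w\in\mathcal C}\{f^{\rm up}(x)+\gamma+D\|Kx-p\|\}\ge F^\star.\tag{4}$$

Throughout, we use the parameters
$$T=\sqrt\kappa,\qquad\rho=12L/T,\qquad\eta_x=\frac1{4\rho},\qquad\eta_y=\frac{4\rho}{\|K\|^2}.$$

The method runs in epochs. Each epoch fixes a level $\lambda$, a temperature $\tau$ and a convex body $Y\subseteq B$. Its state includes a gradient point $z$, a proximal center $c$, a weight $A$ and a price $\theta$. For a column $w=(x,p,\gamma)$, put
$$C_w(y)=\ell_w(y)+f(z)+\langle\nabla f(z),x-z\rangle-\lambda,$$
$$V_w(v,y)=C_w(y)+2\rho\|x-c\|^2+\langle v,x-c\rangle.$$

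We let every candidate $y$ for the dual solution choose its own primal average. For $t\in[1,2]$ and $s\in\mathbb R^{d_x}$, define
$$W_{t,s}(y)=\min_{w_1,w_2\in\mathcal C}\Big\{AC_{w_1}(y)+t\big(C_{w_2}(y)+2\rho\|x_2-c\|^2\big)+\frac\rho2\|d\|^2\Big\},\tag{5}$$
$$d=Ax_1+tx_2+(2-t)c-(A+2)z-s.$$
The column $w_1$ is the accumulated average. The column $w_2$ is a *reserve*, which is penalized for its distance from $c$. The penalty on $d$ ties each candidate's average to $z$, so that one gradient serves all candidates. A candidate can exchange part of its reserve for a new column while moving its average only slightly. This is what makes cuts compatible with momentum.

Our Lyapunov function is
$$\Psi(t,s)=\tau\log\Big(\frac1{\operatorname{vol}Y}\int_Ye^{W_{t,s}(y)/\tau}dy\Big)+\frac{\rho\|s\|^2}{2t}-(t-1)\theta.$$
It is continuous and coercive in $s$, so it attains its minimum $\Psi_{\min}$ on $[1,2]\times\mathbb R^{d_x}$.

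**Algorithm 1 (Accelerated Center-of-Gravity Splitting).** Start with the column $(x^0,p^0,g(x^0)+h(p^0))$, query $\nabla f(x^0)$, and set $F_{\rm low}=F_{\rm up}-M$. Then repeat the following epoch.

1. Let $(\hat x,\hat p,\hat\gamma)$ attain the minimum in (4), and set $\Delta=F_{\rm up}-F_{\rm low}$. If $\Delta\le\varepsilon$, return $(\hat x,\hat p)$.
2. Fix, for the whole epoch,
$$\lambda=F_{\rm low}+\frac\Delta2,\quad R^2=\frac{2\Delta}\mu,\quad\delta=\frac\Delta{32},\quad\tau=\frac{\delta T}{4(m+T)},$$
$$Y=\{y\in B:U(y)\ge F_{\rm low}-\Delta\}.$$
Set $A=T$, $z=c=c^+=\hat x$, $\theta=2\delta$ and $E=0$. Query $\nabla f(z)$.
3. Put $E'=\|c^+-c\|^2+(\theta-2\delta)/(9\rho)$. End the epoch if one of these tests holds for the current $U$:
   - (a) $E+E'>R^2$, in which case set $F_{\rm low}=\lambda$;
   - (b) $\max_BU\le\lambda+\Delta/4$;
   - (c) $\operatorname{vol}\{y\in Y:U(y)\ge F_{\rm low}-\Delta\}\le e^{-m}\operatorname{vol}Y$.
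4. Let $(t,s)$ minimize $\Psi$.
5. If $t=2$, take a **momentum step**:
$$z\leftarrow\frac{(A+2)z+c^++s}{A+3},\quad A\leftarrow A+1,\quad E\leftarrow E+E',\quad c\leftarrow c^+,\quad\theta\leftarrow2\delta.$$
Query $\nabla f(z)$ and go to 3.
6. If $t<2$, let $\nu$ be the probability measure on $Y$ with density proportional to $e^{W_{t,s}/\tau}$. Let $\bar y$ be its mean, put $\bar v=\rho s/t$, and compute
$$y'=\mathrm{prox}_{\eta_yh^*}(\bar y+\eta_yKc),\qquad p'=Kc+(\bar y-y')/\eta_y,$$
$$x'=\mathrm{prox}_{\eta_xg}\big(c-\eta_x(\nabla f(z)+K^*y'+\bar v)\big).$$
Add the column $w'=(x',p',g(x')+h(p'))$, where $h(p')=\langle p',y'\rangle-h^*(y')$.
7. If $V_{w'}(\bar v,\bar y)\le\theta-\delta+\|\bar v\|^2/(2\rho)$, call this a **dual step**. Otherwise take a **primal step**: with $n=4\rho(c-x')-\bar v$, let $c^+$ be the projection of $c-n/(18\rho)$ onto $\{x:\|x-\hat x\|\le R\}$, and increase $\theta$ by $\delta$. In both cases go to 3.

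**Remark 1.** Step 5 has the form of the $z$-update of ACV, with $c^++s$ in place of the extrapolated iterate. Step 6 is a primal–dual splitting step started from a center of gravity.

### 4.1 Convergence Guarantees

All implied constants below are absolute.

**Theorem 1.** *Let Assumption 1 hold. An epoch that starts with $F_{\rm low}\le F^\star$ and $\operatorname{vol}Y>0$ ends after $\mathcal O(\sqrt\kappa)$ momentum and primal steps and $\mathcal O(m+\sqrt\kappa)$ dual steps. At its end, $F_{\rm low}\le F^\star$ still holds.*

The proof is in Appendix B.2. Counting the epochs gives our main result.

**Theorem 2.** *Let Assumption 1 hold and let $0<\varepsilon\le M/2$. Algorithm 1 returns $(\hat x,\hat p)$ with $\mathcal P(\hat x,\hat p)-F^\star\le\varepsilon$ after*
$$\mathcal O\Big(\sqrt\kappa\,\log\frac M\varepsilon\Big)\ \text{ calls to }\nabla f$$
*and*
$$\mathcal O\Big((m+\sqrt\kappa)\log\frac M\varepsilon\Big)\ \text{ calls to }\mathrm{prox}_g,\ \mathrm{prox}_{h^*},\ K\text{ and }K^*.$$

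The proof is in Appendix B.3. The bounds do not involve $d_x$ or the smallest singular value of $K$, and $\|K\|$ and $D$ enter only through the logarithm. Taking $h$ to be the indicator of a point or of a shifted orthant covers $m$ linear equalities or inequalities with an arbitrary $g$.

### 4.2 Operators That Are Not Surjective

When $g$ is smooth, only the redundant rows of $K$ have to be paid for. Let $\lambda^+_{\min}$ be the smallest positive eigenvalue of $KK^*$.

**Corollary 1.** *Let Assumption 1 hold. Suppose that $g$ is $L_g$-smooth, that $K$ is known explicitly, and that $r=\dim\ker K^*\ge1$. Then (1) has an equivalent formulation, with its own initial scale $\tilde M$, that is solved to accuracy $\varepsilon\le\tilde M/2$ with*
$$\mathcal O\left(\Big(r+\sqrt{\frac{L+L_g}\mu}\,\frac{\|K\|}{\sqrt{\lambda_{\min}^+}}\Big)\log\frac{\tilde M}\varepsilon\right)$$
*calls to $\nabla f$, $\nabla g$ and $\mathrm{prox}_{h^*}$.*

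The proof is in Appendix B.4.

## 5 Optimality

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix $m\ge1$, $L\ge\mu>0$ and $M/\varepsilon\ge(2m\kappa)^C$. Consider a deterministic method that returns $x$ with $\frac\mu2\|x-x^\star\|^2\le\varepsilon$ on every instance of Section 3 with these parameters, in every dimension $d_x$.*

1. *On some instance it makes $\Omega(\sqrt\kappa\log\frac M\varepsilon)$ gradient calls.*
2. *On some instance it makes $\Omega(m\log\frac M\varepsilon)$ calls to $\mathrm{prox}_g$. This holds even when $f=0$, $h$ is the indicator of $\{0\}$, $KK^*=I$, and all three are known to the method.*

Part 1 is classical, and Appendix C proves Part 2. Together with Theorem 2 and (3), they show that in this range the total oracle complexity is
$$\Theta\Big((m+\sqrt\kappa)\log\frac M\varepsilon\Big).$$
Part 2 also shows that smoothness of $g$ cannot simply be removed from the nonsmooth-regime theorem of Sadiev et al. (2026), whichever deterministic algorithm is used.

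## 6 Conclusion and Future Work

Two nonsmooth terms are compatible with an accelerated linear rate, at a cost that is additive in the dimension of the coupling. Three questions remain open: whether the same bound can be reached with cheap iterations, whether it holds for nonbilinear coupling, and whether the calls to $\mathrm{prox}_{h^*}$ can simultaneously be reduced to $\mathcal O(m\log\frac M\varepsilon)$.

## References

- A. Chambolle, T. Pock (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.
- L. Condat (2013). A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.* 158.
- L. Condat, A. Sadiev, P. Richtárik (2026). A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245.
- D. Driggs, M. Ehrhardt, C.-B. Schönlieb, J. Tang (2024). Practical acceleration of the Condat–Vũ algorithm. *SIAM J. Imaging Sci.* 17.
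- Y. Drori, A. Taylor (2022). On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68.
- I. Fomin, A. Gasnikov (2026). Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
- E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, M. Alkousa (2021). Solving smooth min-min and min-max problems by mixed oracle algorithms. *MOTOR*.
- B. Grünbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10.
- A. Kalai, S. Vempala (2006). Simulated annealing for convex optimization. *Math. Oper. Res.* 31.
- G. Lan (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149.
- C. Lemaréchal, A. Nemirovskii, Yu. Nesterov (1995). New variants of bundle methods. *Math. Program.* 69.
- A. Levin (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6.
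- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Yu. Nesterov (2018). *Lectures on Convex Optimization.* Springer.
- D. Newman (1965). Location of the maximum on unimodal surfaces. *J. ACM* 12.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- A. Sadiev, L. Condat, P. Richtárik (2026). A unified primal–dual recipe for accelerating three-operator splitting methods. arXiv:2605.26985.
- B. C. Vũ (2013). A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.* 38.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

# Appendix

## A Auxiliary Lemmas

**Lemma 1** (Nesterov, 2018). *If $f$ is convex and $L$-smooth, then*
$$\tfrac1{2L}\|\nabla f(x)-\nabla f(z)\|^2\le D_f(x;z)\le\tfrac L2\|x-z\|^2.$$

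**Lemma 2** (Prékopa, 1973). *If $\phi\ge0$ is log-concave on $\mathbb R^m\times\mathbb R$ and integrable in its first argument, then $r\mapsto\int\phi(y,r)\,dy$ is log-concave.*

The next lemma isolates a standard proof of Grünbaum's inequality.

**Lemma 3.** *Let $X$ be a bounded random variable, and let $H$ be log-concave with $H(r)\ge\mathbb P(X\le r)$ for all $r$. Then $H(\mathbb EX)\ge1/e$.*

*Proof.* Let $G$ be the distribution function of $X$. Since $\mathbb P(G(X)\le\alpha)\le\alpha$, we have $\mathbb E\log G(X)\ge\int_0^1\log\alpha\,d\alpha=-1$. Jensen's inequality gives $\log H(\mathbb EX)\ge\mathbb E\log H(X)\ge-1$. ∎

## B Proofs for Section 4

Fix an epoch as in Theorem 1. We have $\mathcal P(\hat x,\hat p)\le F_{\rm up}\le F^\star+\Delta$, so (3) gives $\|\hat x-x^\star\|\le R$. The points $c$ and $c^+$ also stay within distance $R$ of $\hat x$. The parameters satisfy
$$\rho R^2=24T\Delta,\qquad\tau\le\delta/4,\qquad4m\tau\le T\Delta/32.$$

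### B.1 Descent Lemmas

Write $\frac\rho2\|d\|^2=\max_v\{\langle v,d\rangle-\|v\|^2/(2\rho)\}$ in (5), and put $V=\min_{w\in\mathcal C}V_w$. The minimax theorem gives $W_{t,s}(y)=\max_vQ(v,y)$, where
$$Q(v,y)=A\min_{w\in\mathcal C}\{C_w(y)+\langle v,x-z\rangle\}+tV(v,y)+\langle v,2(c-z)-s\rangle-\frac{\|v\|^2}{2\rho}.$$
Both $V$ and $Q$ are jointly concave in $(v,y)$, and $Q$ is $\frac1\rho$-strongly concave in $v$. Its maximizer $v(y)$ is therefore unique, and it is continuous in $(y,t,s)$. Every minimizing pair in (5) satisfies the saddle-point conditions
$$v(y)=\rho d,\qquad V_{w_2}(v(y),y)=V(v(y),y).\tag{6}$$
In Lemmas 4 and 5, these objects refer to $\mathcal C$ before $w'$ is added.

**Lemma 4.** *In step 6, $\mathbb E_\nu v(y)=\bar v$ and $\mathbb E_\nu V(v(y),y)\ge\theta+\|\bar v\|^2/(2\rho)$.*

*Proof.* By Danskin's theorem, $\nabla_sW_{t,s}(y)=-v(y)$ and $\partial_tW_{t,s}(y)=V(v(y),y)$. These are continuous and $Y$ is compact, so
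$$\nabla_s\Psi=-\mathbb E_\nu v(y)+\frac{\rho s}t,\qquad\partial_t\Psi=\mathbb E_\nu V(v(y),y)-\frac{\rho\|s\|^2}{2t^2}-\theta.$$
At a minimizer with $t<2$, the first expression vanishes and the second is nonnegative. ∎

**Lemma 5.** *A dual step decreases $\Psi_{\min}$ by at least $\tau/7$.*

*Proof.* Keep $(t,s)$ fixed. Let $W$ and $W^+$ denote (5) before and after adding $w'$, and let $Z=\int_Ye^{W/\tau}$. The function $X=V_{w'}-V$ is jointly convex in $(v,y)$. Put $X_y=X(v(y),y)$. Since $V_{w'}$ is affine, Lemma 4 and the test in step 7 give $\mathbb E_\nu X_y\le-\delta$.

The map $y\mapsto X_y$ need not be convex, so we apply Lemma 3 to a relaxation. With $\sup\emptyset=-\infty$, define
$$W^r(y)=\sup\{Q(v,y):X(v,y)\le r\},\qquad H(r)=\frac1Z\int_Ye^{W^r(y)/\tau}dy.$$
The function $W^r(y)$ is jointly concave in $(y,r)$, so $H$ is log-concave by Lemma 2. It is also nondecreasing. We have $W^r(y)\le W(y)$, with equality when $X_y\le r$. Hence $H(r)\ge\nu\{X_y\le r\}$, and Lemma 3 yields
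$$H(-\delta)\ge1/e.\tag{7}$$

Fix $y$ and a minimizing pair $(w_1,w_2)$ in (5), and put $q=x'-x_2$.

*Case 1: $X_y-\frac\rho2\|q\|^2\le-\frac\delta2$.* Replace $w_2$ by $(w_2+w')/2$. By (6), the objective in (5) changes by
$$t\Big(\frac{X_y}2-\frac\rho2\|q\|^2+\frac{\rho t}8\|q\|^2\Big)\le\frac t2\Big(X_y-\frac\rho2\|q\|^2\Big)\le-\frac\delta4.$$
Thus $W^+(y)\le W(y)-\tau$.

*Case 2: $X_y-\frac\rho2\|q\|^2>-\frac\delta2$.* From $V\le V_{w_2}$ and (6), we get $X(v,y)\ge X_y+\langle q,v-v(y)\rangle$. If $X(v,y)\le-\delta$, then
$$\|q\|\,\|v-v(y)\|\ge X_y+\delta>\frac\delta2+\frac\rho2\|q\|^2\ge\sqrt{\delta\rho}\,\|q\|.$$
So $\|v-v(y)\|^2\ge\delta\rho$, and strong concavity gives $Q(v,y)\le W(y)-\delta/2$. Thus $W^{-\delta}(y)\le W(y)-2\tau$.

Let $\pi=\nu\{W^+\le W-\tau\}$. The two cases and (7) give $e^{-1}\le\pi+e^{-2}$. Since $W^+\le W$ everywhere,
$$\frac1Z\int_Ye^{W^+/\tau}\le1-(e^{-1}-e^{-2})(1-e^{-1})<1-\frac17.$$
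Taking logarithms proves the claim. ∎

**Lemma 6.** *A primal step does not increase $\Psi_{\min}$. If $F^\star\le\lambda$, then $E+E'\le R^2$ at every visit to step 3.*

*Proof.* Adding a column and increasing $\theta$ can only decrease $\Psi$. For the second claim, we show that at step 3
$$\|c^+-x^\star\|^2\le\|c-x^\star\|^2-E'.\tag{8}$$
Summing (8) over the successive centers then gives $E+E'\le\|\hat x-x^\star\|^2\le R^2$.

Inequality (8) holds initially and after each momentum step, and dual steps do not affect it. Consider a primal step, and let $\theta$ be the price before the increase. The proximal steps give $n-\nabla f(z)-K^*y'\in\partial g(x')$ and $y'\in\partial h(p')$. With convexity of $f$, these imply, for all $x$,
$$F(x)-\lambda\ge C_{w'}(y')+\langle n,x-x'\rangle=\omega+\langle n,x-c\rangle,$$
where $\omega=V_{w'}(\bar v,y')+2\rho\|x'-c\|^2$. Moreover,
$$V_{w'}(\bar v,\bar y)-V_{w'}(\bar v,y')=\langle K(x'-c),\bar y-y'\rangle-\frac{\|\bar y-y'\|^2}{\eta_y}\le\rho\|x'-c\|^2.$$
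The test in step 7 failed, so
$$\omega\ge\theta-\delta+\frac{\|\bar v\|^2}{2\rho}+\rho\|x'-c\|^2\ge\theta-\delta+\frac{\|n\|^2}{18\rho},$$
where the last step is the Cauchy–Schwarz inequality. Taking $x=x^\star$ gives $\langle n,c-x^\star\rangle\ge\omega$. Therefore
$$\Big\|c-\frac n{18\rho}-x^\star\Big\|^2\le\|c-x^\star\|^2-\frac{\theta-\delta}{9\rho}-\Big\|\frac n{18\rho}\Big\|^2.$$
Projection onto the ball increases neither the distance to $x^\star$ nor the distance to $c$. This proves (8) for the new price $\theta+\delta$. ∎

**Lemma 7.** *A momentum step increases $\Psi_{\min}$ by at most $2\delta+9\rho E'$, with $E'$ evaluated before the step.*

*Proof.* A superscript $+$ marks the state after the step. Put $u=\nabla f(z^+)-\nabla f(z)$. For every column,
$$C_w^+(y)-C_w(y)=-D_f(z;z^+)+\langle u,x-z\rangle.$$
Fix $y$, and let $(w_1,w_2)$ attain $W_{2,s}(y)$ with deviation $d$. Then $A(x_1-z)+2(x_2-z)=d+s$.

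To bound $W^+_{1,u/\rho}(y)$, use the pair $\big(\frac{Aw_1+w_2}{A+1},w_2\big)$. By the update of $z$, its deviation is $d-u/\rho$. Hence
$$\begin{aligned}W^+_{1,u/\rho}(y)-W_{2,s}(y)&\le-(A+2)D_f(z;z^+)+\langle u,d+s\rangle+\tfrac\rho2\|d-u/\rho\|^2-\tfrac\rho2\|d\|^2\\&\qquad+2\rho\|x_2-c^+\|^2-4\rho\|x_2-c\|^2\\&\le-\tfrac T{2L}\|u\|^2+\langle u,s\rangle+\tfrac1{2\rho}\|u\|^2+4\rho\|c^+-c\|^2,\end{aligned}$$
where we used Lemma 1. The terms in $d$ have cancelled, so this bound is independent of $y$. Now use $\langle u,s\rangle\le\frac\rho4\|s\|^2+\frac1\rho\|u\|^2$ to get
$$\Psi^+(1,u/\rho)\le\Psi(2,s)+\theta+4\rho\|c^+-c\|^2+\Big(\frac2\rho-\frac T{2L}\Big)\|u\|^2.$$
The last term is nonpositive, and $\theta+4\rho\|c^+-c\|^2\le2\delta+9\rho E'$. ∎

**Lemma 8.** *Suppose tests (b) and (c) fail, and $k$ momentum steps have been taken in the epoch. Then, for all $(t,s)$,*
$$\Psi(t,s)+(t-1)\theta\ge\frac{k\Delta}8+\frac\rho8\|s\|^2-\frac\rho8(2-t)^2\|z-c\|^2.$$

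*Proof.* Put $N=A+t\ge T+k$. For a minimizing pair in (5), the column $w=(Aw_1+tw_2)/N$ satisfies
$$N(x-z)=d+s+(2-t)(z-c).$$
By the definition of $U$, we have $U(y)-\lambda\le C_w(y)+\frac L2\|x-z\|^2$. Since $\frac{3L}{2N}\le\frac\rho8$, it follows that
$$W_{t,s}(y)\ge N(U(y)-\lambda)-\frac\rho8\|s\|^2-\frac\rho8(2-t)^2\|z-c\|^2.\tag{9}$$

Let $Y'$ be the convex set in test (c). On $Y'$ we have $U-\lambda\ge-\frac32\Delta$. Since (b) fails, some $y^\sharp\in B$ has $U(y^\sharp)-\lambda>\Delta/4$. As $U$ has only decreased during the epoch, $y^\sharp\in Y'$.

By concavity, $U-\lambda\ge\Delta/8$ on $\frac{13}{14}y^\sharp+\frac1{14}Y'$. Since (c) fails, this subset of $Y$ has volume at least $(14e)^{-m}\operatorname{vol}Y\ge e^{-4m}\operatorname{vol}Y$. Thus
$$\tau\log\Big(\frac1{\operatorname{vol}Y}\int_Ye^{N(U-\lambda)/\tau}\Big)\ge\frac{N\Delta}8-4m\tau\ge\frac{k\Delta}8.$$
Combine this with (9) and $\frac\rho{2t}\ge\frac\rho4$. ∎

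### B.2 Proof of Theorem 1

By Lemma 6, test (a) can hold only if $F^\star>\lambda$. Hence $F_{\rm low}$ remains a lower bound.

At the start of the epoch, take $w_1=w_2=(\hat x,\hat p,\hat\gamma)$ and $(t,s)=(1,0)$. This gives $\Psi_{\min}\le(T+1)\Delta/2\le T\Delta$.

Consider a visit to step 4 after $k$ momentum steps and $j$ dual steps. Test (a) has just failed, so Lemmas 5–7 and $\theta\le2\delta+9\rho E'$ give
$$\Psi_{\min}+\theta\le T\Delta+2\delta(k+1)+9\rho R^2-\frac{j\tau}7\le218\,T\Delta+\frac{k\Delta}{16}-\frac{j\tau}7.$$
Comparing with Lemma 8 at the minimizer $(t,s)$, we obtain
$$\frac{k\Delta}{16}+\frac{j\tau}7+\frac\rho8\|s\|^2\le218\,T\Delta+\frac\rho8(2-t)^2\|z-c\|^2.\tag{10}$$

In a momentum step $t=2$, so (10) gives $\|s\|\le9R$. The new $z$ is a convex combination of the old $z$ and $c^++s$. By induction, $\|z-\hat x\|\le10R$ throughout the epoch, and so $\|z-c\|\le11R$. The right side of (10) is therefore at most $581\,T\Delta$. It follows that
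$$k=\mathcal O(T),\qquad j=\mathcal O(T\Delta/\tau)=\mathcal O(m+T).$$

After $i$ primal steps, $E+E'\ge i\delta/(9\rho)$. Hence $i\le9\rho R^2/\delta=\mathcal O(T)$ at step 4. Each visit to step 4 increases exactly one of $i,j,k$, so the epoch ends within the stated bounds. ∎

### B.3 Proof of Theorem 2

By induction with Theorem 1, $F_{\rm low}\le F^\star\le F_{\rm up}$ and $\Delta\le M$ in every epoch. The positivity of $\operatorname{vol}Y$ that this induction needs follows from (12) below.

We first show that every column satisfies
$$D\|p-Kx^\star\|\le4M.\tag{11}$$
For the initial column, (3) gives
$$D\|p^0-Kx^\star\|\le2M+D\|K\|\sqrt{2M/\mu}\le4M.$$
For a new column, $p'=\mathrm{prox}_{h/\eta_y}(Kc+\bar y/\eta_y)$, while $Kx^\star=\mathrm{prox}_{h/\eta_y}(Kx^\star+y^\star/\eta_y)$. Nonexpansiveness and $4\rho\ge48\mu$ give
$$D\|p'-Kx^\star\|\le2D\|K\|R+\frac{2D^2\|K\|^2}{48\mu}\le4M.$$
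Convex combinations preserve (11).

Let $\alpha=\varepsilon/(10M)$ and $y\in(1-\alpha)y^\star+\alpha B$, so that $y\in B$ and $\|y-y^\star\|\le2\alpha D$. By (2) and (11), every $w\in\mathcal C$ satisfies
$$\begin{aligned}f^{\rm up}(x)+\ell_w(y)&\ge F^\star+\tfrac\mu2\|x-x^\star\|^2-2\alpha D\|K\|\,\|x-x^\star\|-8\alpha M\\&\ge F^\star-2\alpha^2M-8\alpha M\ \ge\ F^\star-\varepsilon.\end{aligned}$$
In an epoch with $\Delta>\varepsilon$, all such $y$ therefore belong to $Y$. Hence
$$\operatorname{vol}Y\ge\alpha^m\operatorname{vol}B.\tag{12}$$

From one epoch to the next, $U$ does not increase and the threshold $F_{\rm low}-\Delta=2F_{\rm low}-F_{\rm up}$ does not decrease. So the sets $Y$ are nested. By (12), at most $1+\log(1/\alpha)$ epochs end by test (c). Every other epoch multiplies $\Delta$ by at most $3/4$.

There are thus $\mathcal O(\log\frac M\varepsilon)$ epochs. Each uses one initial gradient and one more per momentum step. Each primal or dual step makes $\mathcal O(1)$ calls to the other oracles, since the images under $K$ of stored columns can be kept. Theorem 1 now gives the stated counts. At termination, $\mathcal P(\hat x,\hat p)\le F_{\rm up}\le F^\star+\varepsilon$. ∎

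### B.4 Proof of Corollary 1

Let $\Pi$ be the orthogonal projection onto $\ker K^*$, and let $K^\dagger$ be the pseudoinverse of $K$. For $(p,b)\in\mathbb R^m\times\ker K$, define
$$\tilde f(p,b)=(f+g)\Big(K^\dagger p+\frac b{\|K\|}\Big)+\frac{\mu\|\Pi p\|^2}{2\|K\|^2},\qquad\tilde g(p,b)=h(p).$$
Problem (1) is equivalent to minimizing $\tilde f+\tilde g$ subject to the $r$ equations $\Pi p=0$, and $-\Pi y^\star$ is a multiplier for them.

The map $(p,b)\mapsto K^\dagger p+b/\|K\|$ is a bijection from $\operatorname{ran}K\times\ker K$ onto $\mathbb R^{d_x}$. Its singular values lie between $1/\|K\|$ and $1/\sqrt{\lambda^+_{\min}}$. So $\tilde f$ is $\mu/\|K\|^2$-strongly convex and $(L+L_g)/\lambda^+_{\min}$-smooth. Moreau's identity gives $\mathrm{prox}_{\tilde g}$ from $\mathrm{prox}_{h^*}$. Apply Theorem 2. ∎

## C Proof of Theorem 3

**Part 1.** We use the following classical bound (Nemirovski and Yudin, 1983; Drori and Taylor, 2022). On $\mu$-strongly convex, $(L+\mu)$-smooth functions of unrestricted dimension, a deterministic first-order method needs $\Omega(\sqrt\kappa\log\frac1\beta)$ calls to reduce the squared distance to the minimizer by a small factor $\beta$.

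Take $g=\frac\mu2\|\cdot\|^2$, $h=0$, $p^0=Kx^0$, a sufficiently small $D$, and initial squared distance $M/L$. Then $\beta=2\kappa\varepsilon/M\le\sqrt{\varepsilon/M}$ when $C\ge2$, which proves the claim.

**Part 2.** By scaling, assume $\mu=1$ and $M=4m$. Fix an integer $S\ge1$ and put $N=mS$. We work in $\mathbb R^m\times\mathbb R^{2N}$, with $K(y,v)=y$, $f=0$, $h$ the indicator of $\{0\}$, $(x^0,p^0)=0$ and $D=2\sqrt m$.

*The instances.* For a nonempty polyhedron $P\subseteq P_0:=[-1,1]^m\times\mathbb R^{2N}$, let
$$g(x)=\tfrac12\|x\|^2+\sup_{\omega\in P}\langle\omega,x\rangle.$$
If $(y^\natural,v^\natural)$ minimizes $\|v\|$ over $P$, then
$$x^\star=-(0,v^\natural),\qquad y^\star=-y^\natural,\qquad F^\star=-\tfrac12\|v^\natural\|^2.$$
The instance is admissible whenever $\|v^\natural\|\le1$.

With $q=a/\eta$, we have $\mathrm{prox}_{\eta g}(a)=\frac\eta{1+\eta}(q-\mathrm{proj}_Pq)$. At this point, the supremum defining $g$ is attained by $\mathrm{proj}_Pq$. So a proximal call reveals only one projection onto $P$. We answer $N$ such queries $q_1,\dots,q_N$ consistently with two different polyhedra.

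*The adversary.* Divide the queries into stages $r=0,\dots,S-1$, each of length $m$. Put
$$a_r=3^{-r-1},\qquad\beta_r=8^{-r},\qquad o_r=\frac{\beta_ra_r}2=\frac{24^{-r}}6,\qquad\zeta=\frac{o_S}{24N},\qquad\xi_0=0\in\mathbb R^m.$$

At query $k$, in stage $r$, let $\omega_k^\circ=(y_k^\circ,v_k^\circ)=\mathrm{proj}_{P_{k-1}}q_k$. Among the coordinates not yet selected in this stage, select an $i$ that maximizes $|(y_k^\circ-\xi_r)_i|$. Let $\sigma_i\in\{\pm1\}$ be the sign of that entry, and define
$$\psi_k(y)=o_r+\beta_r\max\Big\{\|y-\xi_r\|_\infty-2a_r,\ \max_i\sigma_i(y-\xi_r)_i\Big\}.$$
The inner maximum runs over the coordinates selected so far in this stage. When the stage ends, put $\xi_{r+1}=\xi_r-a_r\sigma$.

Choose a unit vector $e_k\in\mathbb R^{2N}$ orthogonal to $e_1,\dots,e_{k-1}$ and to the $v$-parts of $q_1,\dots,q_k$. Set
$$P_k=P_{k-1}\cap\Big\{(y,v):\sum_{i\le k}\langle e_i,v\rangle\ge\zeta\big(\psi_k(y)-8\zeta k\big)\Big\},$$
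and answer with $\omega_k=(y_k,v_k)=\mathrm{proj}_{P_k}q_k$.

*Properties of $\psi_k$.* For $r'\ge r$, we have $\|\xi_{r'}-\xi_r\|_\infty\le\frac32a_r$. Each $\psi_k$ is convex, $1$-Lipschitz, and at most $2$ in absolute value on the cube. We claim that
$$\psi_k(\xi_S)\le0,\qquad\psi_k(y_k^\circ)\ge o_S,\qquad\psi_j(y_k^\circ)\le\psi_k(y_k^\circ)\quad(j>k).\tag{13}$$

At $\xi_S$, every term in the maximum is at most $-a_r/2$, which gives the first inequality. With $b=\max\{\|y_k^\circ-\xi_r\|_\infty-2a_r,0\}$, we have $\psi_k(y_k^\circ)\ge o_r+\beta_rb$, which gives the second. If $j$ is in the same stage as $k$, the third follows from the selection rule. If $j$ is in a later stage, then
$$\psi_j(y_k^\circ)\le\frac{o_r}{24}+\frac{\beta_r}8\Big(b+\frac72a_r\Big)\le o_r+\beta_rb.$$
This proves (13).

*Consistency.* The point $\omega_k^\circ+(0,4\zeta e_k)$ belongs to $P_k$, because $\psi_k-\psi_{k-1}\le4$ on the cube (with $\psi_0=0$). The direction $(0,e_k)$ is orthogonal to $q_k-\omega_k^\circ$. The projection inequality on $P_{k-1}$ therefore gives
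$$\|\omega_k-\omega_k^\circ\|^2\le\|\omega_k-q_k\|^2-\|\omega_k^\circ-q_k\|^2\le16\zeta^2.$$

The vector $v_k$ lies in the span of $e_1,\dots,e_k$ and the $v$-part of $q_k$. So $\langle e_j,v_k\rangle=0$ for $j>k$. By (13) and the Lipschitz bound, $\psi_j(y_k)\le\psi_k(y_k)+8\zeta$ for such $j$. Hence $\omega_k$ satisfies all later constraints, that is, $\omega_k\in P_N$. Furthermore,
$$\sum_{i\le N}\langle e_i,v_k\rangle\ge\zeta(o_S-4\zeta-8\zeta N)\ge\zeta o_S/2.$$
All the answers are thus correct projections for both
$$P=P_N\qquad\text{and}\qquad P'=P_N\cap\Big\{\sum_{i\le N}\langle e_i,v\rangle\ge\zeta o_S/2\Big\}.$$

*Conclusion.* By (13), $(\xi_S,0)\in P$, so the first instance has $x^\star=0$. Also $(\xi_S,\frac12\zeta o_Se_N)\in P'$, so the second instance is admissible. Its solution satisfies
$$\|x^\star\|\ge\frac{\zeta o_S}{2\sqrt N}=\frac{o_S^2}{48N^{3/2}}.$$

A method that makes at most $N$ proximal calls returns the same point on both instances. That point cannot be within $\sqrt{2\varepsilon}$ of both solutions if
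$$8\varepsilon<\frac{24^{-4S}}{6^4\cdot48^2\,m^3S^3}.$$
When $M/\varepsilon\ge(2m)^C$ with $C$ large enough, this holds for an integer $S=\Omega(\log\frac M\varepsilon)$. More than $mS$ calls are therefore required. ∎
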